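# A sharp incremental input-to-state stability threshold for near-critical Gaussian recurrent neural networks with linear and nonlinear neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many neurons of a large, near-critical random recurrent neural network can be nonlinear if the network must be incrementally input-to-state stable for every input matrix. The weights are independent Gaussian variables, with limiting spectral radius $\rho<1$. A fraction of the neurons has an activation whose slopes range from $d\in[-1,1)$ to $1$, and the others are linear. As the size tends to infinity and then $\rho\to1$, the critical fraction is asymptotic to $\frac{\pi}{1-d}\sqrt{32/27}\,(1-\rho)^{3/2}$. The exact large-size feasibility threshold of the linear matrix inequality of D'Amico, La Bella and Farina is also computed, for every $\rho<1$. For tanh and ReLU neurons and $\rho\to1$, that inequality underestimates the critical fraction by the factor $\pi$, and its slope-restricted refinement by at least $\pi/2$.

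**Index Terms.** Neural networks, incremental stability, random matrices, linear matrix inequalities.

In reservoir computing, the state matrix of a recurrent neural network (RNN) is drawn at random, and its spectral radius is often placed just below one to obtain a long memory [2]. The network must still forget its initial state and tolerate input errors. Both requirements are expressed by *incremental input-to-state stability* (δISS) [3].

D'Amico, La Bella and Farina [1] gave a δISS condition for RNNs in which some neurons are nonlinear and the others have the identity as activation. It is a linear matrix inequality (LMI) whose Lyapunov matrix is diagonal on the nonlinear neurons and full on the linear ones. Each linear neuron therefore relaxes the condition, and the case study in [1] uses a random reservoir with five linear and three tanh neurons.

This suggests a quantitative question: *how many neurons of a random reservoir can be nonlinear?* The question can be asked of the LMI and of the δISS property itself, and this paper addresses both.

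### A. State of the art and contribution

For fully nonlinear reservoirs, diagonal Lyapunov conditions appear in [4], [5]. For large random weights, the norm condition requires a spectral radius below $1/2$ [6]. Less conservative LMIs use the monotonicity of the activation [7], [8]. All these conditions are only sufficient. Infinite-width analyses such as [9] treat a given input rather than the worst one. Reservoirs mixing linear and nonlinear neurons were proposed in [10] to reconcile memory and nonlinearity. We are not aware of a sharp worst-case stability result for them.

For dense Gaussian reservoirs of growing size, we prove the following.

1. We find the true threshold for δISS with arbitrary input matrices, including its leading constant, as $\rho\to1$. To this order, time-varying inputs are no more harmful than constant ones.
2. We find the exact threshold of the LMI in [1] for every $\rho<1$. Static state feedback through $o(n)$ independent Gaussian input directions does not move it.
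3. For tanh and ReLU neurons, we exhibit a range in which the network is δISS although the slope-restricted LMI with diagonal multipliers is infeasible.

The exponent $3/2$ and the constant $\sqrt{32/27}$ originate in the resolvent estimate for the circular operator of Haagerup, Kemp and Speicher [11]. We also use the comparison theorem of [12], the Gaussian conditioning technique of [13], [14], and the determinant method for outliers of [15]. The main additional ingredient is a concentration bound that controls all time-varying slope sequences at once.

### B. Paper outline

Section I defines the model. Section II states and proves the δISS threshold, and Section III compares it with the LMI conditions. Section IV concludes. The remaining proofs are in the Appendix.

### C. Notation and basic definitions

The Euclidean and operator norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and $\|x\|_P^2=x^TPx$. For an $n\times n$ matrix, $\tau(S)=\operatorname{tr}(S)/n$. A *Ginibre matrix* is an $n\times n$ matrix with independent $N(0,1/n)$ entries.

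An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$, all non-dimensional parameters being fixed. The symbol $o(1)$ refers to this limit, in probability and in operator norm. Results proved for arbitrary deterministic sequences of matrices are also applied conditionally on independent random matrices.

We use Gaussian concentration and the Sudakov, Chevet and Hanson–Wright inequalities [16]. In particular, if $G$ is standard Gaussian with $q$ columns and $S$ is deterministic, then
$$\mathbb E\|SG\|\le\|S\|_F+\sqrt q\,\|S\|,\tag{1}$$
and a Ginibre matrix has norm at most $3$ w.h.p. If $Z$ has $n$ rows, $o(n)$ columns and independent $N(0,1/n)$ entries, and $\Phi$ is deterministic and bounded, then
$$Z^T\Phi Z=\tau(\Phi)I+o(1).\tag{2}$$

**Definition 1 (δISS [1], [3]).** A discrete-time system is δISS if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that the state and input differences of any two solutions satisfy
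$$\|\delta x(k)\|\le\beta(\|\delta x(0)\|,k)+\gamma\big(\sup\nolimits_j\|\delta u(j)\|\big),\qquad k\ge0.$$

Let $X=X_0+\sum_{i\ge1}g_iX_i$, with independent standard real Gaussians $g_i$ and deterministic complex matrices $X_i$. Its *free model* is $X_{\rm free}=X_0\otimes I+\sum_iX_i\otimes(l_i+l_i^*)$. Here the $l_i$ are the creation operators on the full Fock space, so $l_i^*l_j=\delta_{ij}I$.

**Theorem 1 ([12, Thm. 2.1, Cor. 2.2, Lem. 2.5, Rem. 2.6]).** Let $X$ have dimensions $O(n)$, and let the covariance matrix of its entries have norm $O(1/n)$. Suppose that $\sigma^2=\max\{\|\sum_{i\ge1}X_i^*X_i\|,\|\sum_{i\ge1}X_iX_i^*\|\}$ is bounded.

(a) If $X$ is square and $X_{\rm free}$ has an inverse of norm at most a constant $c$, then $X$ is invertible w.h.p. and $\|X^{-1}\|\le c+o(1)$.

(b) If $X_0=0$, then $\|X\|\le2\sigma+o(1)$.

By a finite net argument, (a) holds uniformly over a fixed compact parameter set whenever the dependence on the parameter is $O(1)$-Lipschitz w.h.p.

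Let $E_{ij}$ be the matrix units. The free model of a Ginibre matrix is $\ell+r^*$, and that of its transpose is $r+\ell^*$, where
$$\ell=n^{-1/2}\sum_{i,j}E_{ij}\otimes l_{ij},\qquad r=n^{-1/2}\sum_{i,j}E_{ji}\otimes l_{ij}.$$
Direct multiplication gives, for every $n\times n$ matrix $S$,
$$\ell^*S\ell=r^*Sr=\tau(S)I,\qquad r^*S\ell=S^T/n.\tag{3}$$
For a real orthogonal projection $\Pi$, the Gram operator of $[\Pi\ell\ \ \Pi r]$ thus has norm at most $\tau(\Pi)+1/n$. Hence
$$\|\ell^*\Pi x\|^2+\|r^*\Pi x\|^2\le(\tau(\Pi)+1/n)\|\Pi x\|^2.\tag{4}$$

## I. Problem statement

We study the class of systems of [1],
$$x(k+1)=f(Ax(k)+Bu(k)),\qquad x(k)\in\mathbb R^n,\tag{5}$$
where $f$ acts element-wise. Fix $\alpha\in(0,1)$ and let $\nu=\lfloor\alpha n\rfloor$.

**Assumption 1.** We have $f_i=\zeta$ for $i\le\nu$, and $f_i$ is the identity for $i>\nu$. The difference quotients of $\zeta:\mathbb R\to\mathbb R$ have supremum $1$ and infimum $d\in[-1,1)$.

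For example, $d=0$ for tanh and ReLU, $d$ is the leak for a leaky ReLU, and $d=-1$ for the sine.

**Assumption 2.** $A=\rho\Gamma$, where $\Gamma$ is a Ginibre matrix and $\rho\in(0,1)$ is fixed.

The spectral radius of $A$ then tends to $\rho$. Vectors and matrices are partitioned into a nonlinear block $1$ and a linear block $2$, with coordinate projections $\Pi_1,\Pi_2$. Let
$$\mathcal D=\{\operatorname{diag}(d_1,\dots,d_\nu,1,\dots,1):d_i\in[d,1]\}.$$
The difference of two solutions of (5) satisfies
$$\delta x(k+1)=D(k)\big(A\,\delta x(k)+B\,\delta u(k)\big),\qquad D(k)\in\mathcal D.\tag{6}$$

The condition in [1] does not involve $B$, so it certifies δISS *for every input matrix*. We seek the values of $\alpha$ for which this property holds w.h.p.

## II. A sharp threshold for incremental input-to-state stability

Define
$$\epsilon=1-\rho,\qquad\alpha_0=\sqrt{32/27}\;\epsilon^{3/2},\qquad\kappa=\frac{1-d}{\pi},\qquad\alpha^*=\frac{\alpha_0}{\kappa}.$$

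**Theorem 2.** For every $d\in[-1,1)$ and $\theta\in(0,1)$ there is $\rho_0<1$ such that the following holds under Assumptions 1 and 2, for each fixed $\rho\in(\rho_0,1)$.

(i) If $\alpha\le(1-\theta)\alpha^*$, then w.h.p. system (5) is δISS for every $B$. More precisely,
$$\|\delta x(k)\|\le c\lambda^k\|\delta x(0)\|+\frac{c\|B\|}{1-\lambda}\sup_j\|\delta u(j)\|,\tag{7}$$
where $c$ and $\lambda<1$ depend only on $\rho$.

(ii) If $\alpha\ge(1+\theta)\alpha^*$, then w.h.p. there is a vector $b_0$, depending on $A$ and supported on the nonlinear neurons, such that $x(k+1)=f(Ax(k)+b_0)$ has an unstable equilibrium. Hence (5) is not δISS whenever the range of $B$ contains $b_0$, for instance if $B=I$.

### A. Auxiliary results

The following three propositions are proved in the Appendix. The first concerns resolvents. Its operator norm bound in (b) is a matrix version of the estimate in [11].

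**Proposition 1.** Let $\Gamma$ be a Ginibre matrix and $\rho\in(0,1)$. The following statements hold w.h.p., uniformly over complex $|z|\le\rho$.

(a) For deterministic real contractions $K_1,K_2$, the matrix $I-zK_1\Gamma K_2$ has an inverse of norm at most $2/\epsilon^2$. For bounded deterministic vectors $p,q$,
$$p^T(I-zK_1\Gamma K_2)^{-1}q=p^Tq+o(1).$$

(b) With $\Lambda=2/\epsilon+1/(\sqrt\rho\,\alpha_0)$, we have $\|(I-z\Gamma)^{-1}\|\le\Lambda$ and $\|(I-z\Gamma)^{-1}\|_F^2\le n/\epsilon$.

The block $A_{22}$ is $\rho\sqrt{1-\nu/n}$ times a Ginibre matrix. Thus, w.h.p., $A$ and $A_{22}$ are Schur stable, and $R(z)=(zI-A_{22})^{-1}$ satisfies
$$\|R(z)\|\le\Lambda,\qquad\|R(z)\|_F^2\le n/\epsilon,\qquad|z|=1.\tag{8}$$

The second proposition says that, if a space of signals has few dimensions along each temporal profile, then a Gaussian matrix maps all its elements to typical Gaussian signals. It is essential that the horizon $T$ enters only logarithmically.

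**Proposition 2.** Fix $T\in\mathbb N$ and $\eta\in(0,1)$. Let $\Omega\in\mathbb R^{\nu\times N}$, with $T\le N=O(\nu)$, have independent $N(0,1/\nu)$ entries. Let $\mathcal V\subseteq\mathbb R^{N\times T}$ be a deterministic subspace with a Frobenius-orthonormal basis $(E_a)$ such that
$$\sum\nolimits_aE_a^TE_a\preceq\eta\nu I_T.\tag{9}$$
Let $\Psi:\mathbb R^{\nu\times T}\to\mathbb R$ be deterministic and $1$-Lipschitz for $\|\cdot\|_F$. Then, w.h.p., all $X\in\mathcal V$ with $\|X\|_F\le1$ satisfy
$$\|\Omega X\|_F\le3,\qquad\Psi(\Omega X)\le\mathbb E\Psi(\Omega X)+C\eta^{1/4}\log(2T),$$
where $C$ is universal and the expectation is taken with $X$ fixed.

The third proposition exposes a low-rank part of a Ginibre matrix without changing its law.

**Proposition 3.** Fix $L\in\mathbb N$ and let $1\le p=o(n)$. Let $\Phi_1,\dots,\Phi_4$ be bounded deterministic real diagonal matrices with $\tau(\Phi_1^2+\Phi_2^2)\to1$ and $\tau(\Phi_3^2+\Phi_4^2)\to1$. Let $G_t,H_t\in\mathbb R^{n\times p}$, $0\le t\le L$, and $\Gamma'\in\mathbb R^{n\times n}$ have jointly independent $N(0,1/n)$ entries. Set
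$$X_t=\Phi_1G_t+\Phi_2H_t,\qquad Y_t=\Phi_3G_t+\Phi_4H_t.$$
Let $\Pi^X_t$ project onto the orthogonal complement of the columns of $X_0,\dots,X_{t-1}$, and define $\Pi^Y_t$ likewise. Then there is a Ginibre matrix $\Gamma$ with
$$\Gamma=\sum_{t<L}\big(H_{t+1}X_t^T+Y_tG_{t+1}^T\big)+\Pi_L^Y\Gamma'\Pi_L^X+o(1).\tag{10}$$

### B. Stability below the threshold

*Proof of Theorem 2(i).* The set $\mathcal D$ grows with $\alpha$, so it suffices to treat (6) for $\alpha=(1-\theta)\alpha^*$. Then
$$\alpha\kappa\Lambda\to1-\theta\quad\text{as }\epsilon\to0.\tag{11}$$
Below, $\epsilon$ is small and $C$ depends only on $d,\theta$. We write $\omega$ for a deterministic bound that is independent of $n$ and tends to zero with $\epsilon$. Let $T=\lceil\epsilon^{-6}\rceil$. A $T$-periodic signal is identified with a matrix with $T$ columns, and $x^+(k)=x(k+1)$.

*Step 1: splitting the linear block.* Let $\mathcal R$ map a periodic signal $e$ to the periodic solution of $\xi^+=A_{22}\xi+e$. In the Fourier domain it multiplies by $R(z)$, where $z^T=1$.

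Split the singular value decomposition as $R(z)=R_+(z)+R_-(z)$, where $R_+$ retains the singular values above $\epsilon^{1/8}/\alpha$. Since $R_\pm(\bar z)=\overline{R_\pm(z)}$, this defines real shift-invariant operators $\mathcal R_\pm$. By (8),
$$\operatorname{rank}R_+(z)\le n\alpha^2\epsilon^{-5/4}\le\eta\nu,\qquad\eta:=2\alpha\epsilon^{-5/4}\le C\epsilon^{1/4}.$$

The ranges $\mathcal V$ of $\mathcal R_+$ and $\mathcal W$ of $\mathcal R_+^*$ depend only on $A_{22}$, and both satisfy (9). Indeed, $\sum_aE_a^*E_a$ is the same for every orthonormal basis of the complexified space. Let $\varphi_z=T^{-1/2}(1,z,\dots,z^{T-1})^T$, and choose the basis elements $v\varphi_z^T$, with $v$ in an orthonormal basis of the range at frequency $z$. The sum is then $\sum_z\operatorname{rank}R_+(z)\,\bar\varphi_z\varphi_z^T\preceq\eta\nu I$.

Next, let $S$ be the real or imaginary part of $R_-(z)$. By (1) and concentration, w.h.p.
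$$\|SA_{21}\|\le2\big(\|S\|_F/\sqrt n+\sqrt\alpha\,\|S\|\big).$$
The range of $SA_{21}$ has dimension at most $\nu$ and is independent of $A_{12}$, so $A_{12}$ has norm at most $3\sqrt\alpha$ on it. Also $\|A_{11}\|\le3\sqrt\alpha$. There are finitely many frequencies, so w.h.p. the operator $\mathcal E=A_{11}+A_{12}\mathcal R_-A_{21}$ satisfies
$$\|\mathcal E\|\le3\sqrt\alpha+12\big(\sqrt{\alpha/\epsilon}+\epsilon^{1/8}\big)\le\omega.\tag{12}$$

*Step 2: the effective gain of the slopes.* We claim that, w.h.p., for all $X\in\mathcal V$, $Y\in\mathcal W$ and all periodic $D(k)=\operatorname{diag}(D_1(k),I)\in\mathcal D$,
$$\|A_{12}X\|_F\le3\sqrt\alpha\,\|X\|_F,\qquad\|A_{21}^TY\|_F\le3\sqrt\alpha\,\|Y\|_F,\tag{13}$$
$$\sum_{k=0}^{T-1}Y(k)^TA_{21}D_1(k)A_{12}X(k)\le\alpha(\kappa+\omega)\|X\|_F\|Y\|_F.\tag{14}$$

Apply Proposition 2, conditionally on $A_{22}$, to $\Omega=[A_{12}\ \ A_{21}^T]/(\rho\sqrt{\nu/n})$ and to the space of block matrices $\operatorname{diag}(X,Y)$. This space has horizon $2T$ and satisfies (9). The first conclusion gives (13).

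For (14), normalize $\|X\|_F^2=\|Y\|_F^2=1/2$ and write $\Omega\operatorname{diag}(X,Y)=[U\ V]$. The maximum of the left side over the slopes is $\rho^2(\nu/n)\Psi_0(U,V)$, where
$$\Psi_0(U,V)=\sum_{i,k}\max\{u_{ik}v_{ik},\,d\,u_{ik}v_{ik}\}.$$
For independent standard Gaussians $g,h$, the positive and negative parts of $gh$ both have mean $1/\pi$. For fixed $X,Y$, the matrices $U,V$ are independent, and therefore
$$\mathbb E\Psi_0(U,V)=\kappa\sum_k\|X(k)\|\|Y(k)\|\le\kappa/2.$$

Let $\Psi$ be $\Psi_0$ composed with the projection onto the Frobenius ball of radius $3$. This function is $3$-Lipschitz. By Gaussian concentration of $\|[U\ V]\|_F$, its mean differs from that of $\Psi_0$ by $o(1)$, uniformly in $X,Y$. Both conclusions of Proposition 2 together give
$$\Psi_0(U,V)\le\kappa/2+C\eta^{1/4}\log(4T)$$
for all such $X,Y$. The error is $O(\epsilon^{1/16}\log(1/\epsilon))$, which proves (14).

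*Step 3: periodic signals.* The rest of the proof is deterministic. Let $x$ and $D(\cdot)\in\mathcal D$ be periodic, and set $e=x^+-DAx$. Then $x_2=\mathcal R(A_{21}x_1+e_2)$. With $X=\mathcal R_+A_{21}x_1\in\mathcal V$, we obtain
$$x_1^+=D_1A_{12}X+q,\qquad q=D_1(\mathcal Ex_1+A_{12}\mathcal Re_2)+e_1.$$
By (8), (12) and (13),
$$\|q\|_F\le\omega\|x_1\|_F+4\Lambda\|e\|_F,\qquad\|x_1\|_F\le3\sqrt\alpha\,\|X\|_F+\|q\|_F.$$
For $\omega\le1/2$, it follows that $\|q\|_F\le6\omega\sqrt\alpha\,\|X\|_F+8\Lambda\|e\|_F$.

If $X\ne0$, take $Y=\mathcal R_+^*X^+/\|X\|_F\in\mathcal W$, so that $\|Y\|_F\le\Lambda$. Shift invariance, (13) and (14) give
$$\|X\|_F=\langle Y,A_{21}x_1^+\rangle\le\alpha\Lambda(\kappa+19\omega)\|X\|_F+24\Lambda^2\|e\|_F.$$
By (11), the coefficient of $\|X\|_F$ on the right is at most $1-\theta/2$ for small $\epsilon$. Thus $\|X\|_F$ and $\|x_1\|_F$ are at most $C\Lambda^2\|e\|_F$, and
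$$\|x\|_F\le C\Lambda^3\|e\|_F\le\epsilon^{-5}\|e\|_F.\tag{15}$$

*Step 4: arbitrary signals.* Let $x\in\ell_2(\mathbb Z;\mathbb R^n)$, let $D(k)\in\mathcal D$ be arbitrary, and set $e=x^+-DAx$. Put $\chi(k)=\sin(\pi k/T)$. For each $j\in\mathbb Z$, the signal $\chi(k-j)x(k)$, $j\le k\le j+T$, vanishes at both ends, so it extends periodically. Its residual for $j\le k<j+T$ is
$$\chi(k-j)e(k)+\big(\chi(k+1-j)-\chi(k-j)\big)x(k+1).$$
Apply (15) to each window, square, and sum over $j$. Since $\sum_{k=0}^{T-1}\chi(k)^2=T/2$,
$$\|x\|_{\ell_2}^2\le2\epsilon^{-10}\|e\|_{\ell_2}^2+4\pi^2\epsilon^{-10}T^{-2}\|x\|_{\ell_2}^2.$$
For small $\epsilon$, this yields $\|x\|_{\ell_2}\le c\|e\|_{\ell_2}$ with $c=2\epsilon^{-5}$.

Now let $x(k+1)=D(k)Ax(k)$ for $k\ge0$. Replace $D(k)$ by $I$ for $k\ge k_0$, and extend the resulting solution by zero to $k<0$. It lies in $\ell_2$ because $A$ is Schur stable, and its only nonzero residual is $e(-1)=x(0)$. Letting $k_0\to\infty$ gives $\sum_{k\ge0}\|x(k)\|^2\le c^2\|x(0)\|^2$ for the original solution.

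The same holds from any initial time. Hence $V(k)=\sum_{j\ge k}\|x(j)\|^2$ satisfies $V(k+1)\le(1-c^{-2})V(k)$. Consequently $\|x(k)\|\le c\lambda^k\|x(0)\|$ with $\lambda=\sqrt{1-c^{-2}}$. Variation of constants in (6) gives (7). ∎

### C. Instability above the threshold

*Proof of Theorem 2(ii).* We first find $D\in\mathcal D$ such that $DA$ has spectral radius above one. As $\mathcal D$ grows with $\alpha$, we may take $\alpha=(1+\theta)\alpha^*$ for this purpose.

*Step 1: choice of the slopes.* Let $s=\sqrt{\mu\epsilon}$ and $c=\sqrt{1-s^2}$, with $\mu$ chosen below. Apply Proposition 3 with $p=1$, $\Phi_1=\Phi_4=sI$ and $\Phi_2=\Phi_3=cI$. Set $Z=[G_0\cdots G_L\ H_0\cdots H_L]$, and let $g_t,h_t$ be the corresponding standard basis vectors of $\mathbb R^{2L+2}$. The sum in (10) equals $ZFZ^T$, where
$$F=\sum_{t<L}\big(h_{t+1}(sg_t+ch_t)^T+(cg_t+sh_t)g_{t+1}^T\big).$$

Let $g=\sum_tg_t/\sqrt{L+1}$ and $h=\sum_th_t/\sqrt{L+1}$. Choose $D_{ii}=d$ if $i\le\nu$ and $(Zg)_i(Zh)_i<0$, and $D_{ii}=1$ otherwise. The law of large numbers over the rows of $Z$ gives
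$$Z^TDZ=\hat D+o(1),\qquad\hat D=aI+b(gh^T+hg^T),$$
where $a=1-\alpha(1-d)/2$ and $b=\alpha\kappa=(1+\theta)\alpha_0$.

*Step 2: the reduced matrix is unstable.* The matrix $\hat DF$ is entrywise nonnegative. Consider the nonnegative vector
$$\xi=\sum_t\xi_t(sg_t+ch_t),\qquad\xi_t=\min\{1,\,t/\sqrt L,\,(L-t)/\sqrt L\}.$$
Up to $O(L^{-1/2})$, the coordinates of $F\xi$ along $g_t$ and $h_t$ are $sc\,\xi_t$ and $(1+s^2)\xi_t$, and the average of the $\xi_t$ is $1$. With the same error, the coordinates of $\rho\hat DF\xi-\xi$ are therefore
$$\xi_ts(\rho ac-1)+\rho b(1+s^2),\qquad\xi_t\big(\rho a(1+s^2)-c\big)+\rho bsc.\tag{16}$$

Both expressions are affine in $\xi_t$ and positive at $\xi_t=0$. At $\xi_t=1$, divide them by $\epsilon^{3/2}$ and $\epsilon$, respectively. As $\epsilon\to0$, the quotients tend to
$$(1+\theta)\sqrt{32/27}-\sqrt\mu\,(1+\mu/2),\qquad 3\mu/2-1.$$
At $\mu=2/3$ we have $\sqrt\mu(1+\mu/2)=\sqrt{32/27}$. Hence both limits are positive for $\mu$ slightly above $2/3$.

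Fix such a $\mu$, then any sufficiently small $\epsilon$, and then a large $L$. We obtain $\rho\hat DF\xi>\xi$ entrywise. By the Perron–Frobenius theorem, $\hat DF$ has an eigenvalue $\lambda_0>1/\rho$.

*Step 3: transfer to the network.* By (10), the matrix $K=D\Gamma-DZFZ^T$ equals $D\Pi_L^Y\Gamma'\Pi_L^X+o(1)$. Apply Proposition 1(a) conditionally on $Z$. Uniformly for $|z|\le\rho$, the matrix $I-zK$ is invertible w.h.p., and
$$\frac{\det(I-zD\Gamma)}{\det(I-zK)}=\det\big(I-zZ^T(I-zK)^{-1}DZF\big)=\det(I-z\hat DF)+o(1).$$
The limit is a nonzero polynomial that vanishes at $1/\lambda_0<\rho$. By Rouché's theorem, w.h.p. $\det(I-zD\Gamma)$ has a zero with $|z|<\rho$. Thus $DA$ has spectral radius above one.

*Step 4: the equilibrium.* The difference quotients of $\zeta$ are averages of its derivative. So $\zeta$ has points of differentiability with derivative arbitrarily close to $d$ and to $1$. By continuity of the spectral radius, we can choose $v\in\mathbb R^\nu$ such that $\operatorname{diag}(\zeta'(v),I)A$ has spectral radius above one. Set
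$$\bar x_1=\zeta(v),\qquad\bar x_2=(I-A_{22})^{-1}A_{21}\bar x_1,\qquad b_0=\big(v-(A\bar x)_1,\ 0\big).$$
Then $\bar x$ is a fixed point of $x\mapsto f(Ax+b_0)$, with that matrix as Jacobian. It is unstable by Lyapunov's first method. Under a constant input, every equilibrium of a δISS system is stable, so the claim follows. ∎

The factor $\pi$ has a simple origin. The linear neurons strongly amplify only a small subspace of signals, and these signals look Gaussian on the nonlinear neurons. The slopes can then couple two of them with gain at most $\mathbb E\max\{gh,d\,gh\}=(1-d)/\pi$, however they vary in time.

## III. Comparison with LMI conditions

### A. Comparison with the stability and design conditions in [1]

Under Assumption 1, the condition of [1, Thm. 2] reads
$$A^TPA-P\prec0,\qquad P=\operatorname{diag}(P_1,P_2)\succ0,\qquad P_1\in\mathbb R^{\nu\times\nu}\text{ diagonal}.\tag{17}$$
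The state-feedback design in [1] imposes (17) on $A+BK$. Define
$$\alpha_{\rm LMI}(\rho)=\frac{2}{3\sqrt3}\,\frac{(1-\rho^2)^{3/2}}{\rho^2}.$$

**Theorem 3.** Let Assumption 2 hold, with any fixed $\rho,\alpha\in(0,1)$.

(i) If $\alpha<\alpha_{\rm LMI}(\rho)$, then w.h.p. (17) is feasible, even with $P_1=I$.

(ii) If $\alpha>\alpha_{\rm LMI}(\rho)$, then w.h.p. (17) is infeasible. If, moreover, $B\in\mathbb R^{n\times m}$ is standard Gaussian and independent of $A$, with $m=o(n)$, then w.h.p. no gain $K$ makes (17) feasible for $A+BK$.

*Proof.* See the Appendix. ∎

Some values of the threshold are given below.

| $\rho$ | 0.5 | 0.7 | 0.8 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|---|---|
| $\alpha_{\rm LMI}$ | 1 | 0.286 | 0.130 | 0.039 | 0.013 | 0.0011 |

The curve joins the fully nonlinear threshold $\rho=1/2$ of [6] to the linear threshold $\rho=1$. As $\rho\to1$, we have $\alpha_{\rm LMI}\sim\alpha_0$. By Theorem 2, condition (17) then loses exactly the factor $\pi/(1-d)$.

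### B. Comparison with the slope-restricted conditions in [7], [8]

Let $d=0$. Monotonicity allows an unstructured $P\succ0$, together with a diagonal multiplier $Q\succeq0$. With the linear neurons treated exactly, the condition is
$$\big\|\big(w,(Ax)_2\big)\big\|_P^2-\|x\|_P^2+2w^TQ\big((Ax)_1-w\big)<0\qquad\forall x\ne0,\ w\in\mathbb R^\nu.\tag{18}$$

**Proposition 4.** Let Assumption 2 hold. If $\frac{\alpha}{2-\alpha}>\alpha_{\rm LMI}\big(\rho\sqrt{1-\alpha/2}\big)$, then w.h.p. (18) is infeasible.

*Proof.* See the Appendix. ∎

Take $\alpha=c\,\alpha_0$ with a fixed $c\in(2,\pi)$. For $\rho$ close enough to one, the hypotheses of Theorem 2(i) and of Proposition 4 both hold. A tanh or ReLU network is then δISS for every $B$ w.h.p., while neither (17) nor (18) certifies it.

## IV. Conclusions

For large dense Gaussian reservoirs with $\rho\to1$, the fraction of nonlinear neurons compatible with δISS for every input matrix has been determined to leading order. For tanh and ReLU it is $\pi\alpha_0$. The LMI of [1] stops at $\alpha_0$, and the slope-restricted LMI at no more than $2\alpha_0$. The threshold of the former has been computed for every $\rho<1$.

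Several questions remain open. The proof gives no practical value of $\rho_0$, and the exact δISS threshold at a fixed $\rho$ is not determined. The destabilizing input depends on $A$, so Theorem 2(ii) does not cover a low-rank $B$ drawn independently of $A$. Sparse and non-Gaussian reservoirs are not treated.

## Appendix

*Proof of Proposition 1.* (a) By (3), the product $(I-zK_1r^*K_2)(I-zK_1\ell K_2)$ differs from $I-zK_1(\ell+r^*)K_2$ by at most $1/n$ in norm. Each factor has an inverse of norm at most $1/\epsilon$. Theorem 1(a) gives the first claim.

Apply this claim on a slightly larger disc and use Cauchy's estimate. The Neumann series then has geometrically small tails on $|z|\le\rho$, uniformly in $n$, w.h.p. It remains to show that $p^T(K_1\Gamma K_2)^jq=o(1)$ for each fixed $j\ge1$.

Let $q_i=K_2(K_1\Gamma K_2)^iq$. Gram–Schmidt produces orthonormal vectors $e_i$ such that $q_i\in\operatorname{span}(e_0,\dots,e_i)$ and $e_i$ is determined by $\Gamma e_0,\dots,\Gamma e_{i-1}$. The vectors $\Gamma e_i$ are therefore independent $N(0,I/n)$. Hence
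$$|p^TK_1\Gamma q_{j-1}|\le\|q_{j-1}\|\sum_{i<j}|p^TK_1\Gamma e_i|=o(1).$$

(b) Let $x$ be a unit vector, $s=\|r^*x\|$ and $t=|z|$. By (4), $|\langle x,\ell x\rangle|\le\sqrt{1-s^2+1/n}$. With $a=1-t\sqrt{1-s^2}$, it follows that
$$\|x-z\ell x-zr^*x\|\ge\sqrt{a^2+t^2s^2}-ts-o(1).$$
We have $a\ge3(\epsilon/3)+\rho s^2/2$, so the arithmetic–geometric mean inequality for four terms gives $a^2\ge2\sqrt\rho\,\alpha_0s$. Therefore
$$\big(\sqrt{a^2+t^2s^2}-ts\big)^{-1}\le\frac1a+\frac{2s}{a^2}\le\Lambda-\frac1\epsilon.$$
The free model is invertible by the proof of (a), and Theorem 1(a) gives the norm bound.

Finally, $\tau((\Gamma^i)^T\Gamma^j)\to\delta_{ij}$, by the convergence of real Ginibre matrices to a circular element [17]. The tail bound above gives $\|(I-z\Gamma)^{-1}\|_F^2/n\to(1-|z|^2)^{-1}$ uniformly, and $(1-\rho^2)^{-1}<1/\epsilon$. ∎

*Proof of Proposition 2.* Let $\delta=\eta^{1/4}$, and let $\mathcal B$ be the unit ball of $\mathcal V$. Constants $C$ are universal.

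*Step 1: a linear estimate.* Fix an orthogonal projection $\Theta$ on $\mathbb R^T$. We show that, w.h.p.,
$$\|\Omega X\Theta\|_F\le3\big(\|X\Theta\|_F+\delta\|X\|_F\big)\qquad\forall X\in\mathcal V.\tag{19}$$
Condition (9) does not depend on the basis. We may thus take the $E_a$ to be right singular vectors of $X\mapsto X\Theta$ on $\mathcal V$, with singular values $\sigma_a$. The matrices $F_a=E_a\Theta/\max\{\sigma_a,\delta\}$ are mutually orthogonal, have Frobenius norm at most one, and satisfy $\sum_aF_a^TF_a\preceq\nu I$.

Let $\mathcal M$ be the Gaussian matrix with columns $\operatorname{vec}(\Omega F_a)$. These properties give $\mathbb E\mathcal M^T\mathcal M\preceq I$ and $\mathbb E\mathcal M\mathcal M^T\preceq I$. For each $k$, the matrix formed by the $k$-th columns of the $F_a$ is a contraction. Hence $\|\mathcal M\|_F^2\le T\|\Omega\|_F^2$ for every $\Omega$, and the covariance matrix of the entries of $\mathcal M$ has norm at most $T/\nu$.

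By Theorem 1(b), $\|\mathcal M\|\le3$ w.h.p. For $X=\sum_ax_aE_a$, this means
$$\|\Omega X\Theta\|_F^2\le9\sum_ax_a^2\max\{\sigma_a,\delta\}^2,$$
which implies (19). The case $\Theta=I$ gives the first conclusion of the proposition.

*Step 2: fixing the Gram matrix.* Choose a constant $\varsigma>0$ such that $\varsigma(1+\|\Omega\|)\le\delta$ w.h.p. Take a finite Frobenius $\varsigma$-net of the set of $T\times T$ matrices $S\succeq0$ with $\|S\|_F\le1$. By polar decomposition, each $X\in\mathcal B$ is within $\varsigma$ of one of the sets
$$\mathcal X_S=\{X:X^TX=S^2,\ \operatorname{dist}(X,\mathcal B)\le\varsigma\},$$
with $S$ in the net. Moving $X$ by $\varsigma$ changes $\Psi(\Omega X)-\mathbb E\Psi(\Omega X)$ by at most $\delta$. The net does not depend on $n$, so it suffices to treat one set $\mathcal X_S$.

*Step 3: dyadic decomposition.* The $m$-th largest eigenvalue of $S^2$ is at most $1/m$. Let $\Theta_j$ project onto the eigenvectors with $m<2^j$. Then $\Theta_0=0$ and $\Theta_J=I$ for some $J\le C\log(2T)$.

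Let $W$ be independent of $\Omega$, with independent $N(0,S^2/\nu)$ rows. For $X\in\mathcal X_S$, define
$$\Psi_j(X)=\mathbb E_W\Psi\big(\Omega X\Theta_j+W(I-\Theta_j)\big),\qquad\Delta_j=\Psi_j-\Psi_{j-1}.$$
Then $\Psi(\Omega X)-\mathbb E\Psi(\Omega X)=\sum_{j=1}^J\Delta_j(X)$.

For fixed $X$, the matrix $\Omega X(\Theta_j-\Theta_{j-1})$ is independent of $\Omega X\Theta_{j-1}$. It has the law of $W(\Theta_j-\Theta_{j-1})$, whose covariance has norm at most $2^{1-j}/\nu$. Conditional Gaussian concentration gives
$$\mathbb P(\Delta_j(X)>u)\le\exp(-u^2\nu2^{j-2}).\tag{20}$$

*Step 4: a net at each scale.* By (9), $\mathcal B\Theta_j$ is an ellipsoid whose squared semiaxes sum to at most $\eta\nu2^j$. By Sudakov's inequality, its $\delta$-separated subsets have at most $\exp(C\delta^2\nu2^j)$ points. Since $\varsigma\le\delta$, there is a deterministic set $\mathcal N_j\subseteq\mathcal X_S$ of at most this size such that every $X\in\mathcal X_S$ has some $X'\in\mathcal N_j$ with $\|(X-X')\Theta_j\|_F\le3\delta$.

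Apply (19) to the difference of the nearest points of $X$ and $X'$ in $\mathcal B$. This gives $\|\Omega(X-X')\Theta_j\|_F\le C\delta$. As $\Delta_j$ is a $2$-Lipschitz function of $\Omega X\Theta_j$, we get $|\Delta_j(X)-\Delta_j(X')|\le C\delta$.

A union bound in (20) over $\mathcal N_j$, with $u$ a large multiple of $\delta$, now gives $\sup_{\mathcal X_S}\Delta_j\le C\delta$ w.h.p. Summing over $j$ completes the proof. ∎

*Proof of Proposition 3.* Let $\hat X_t$ and $\hat Y_t$ be the isometric polar factors of $\Pi_t^XX_t$ and $\Pi_t^YY_t$. These matrices have full column rank almost surely for large $n$. Define
$$\Gamma_L=\sum_{t<L}\big(\Pi_t^YH_{t+1}\hat X_t^T+\hat Y_tG_{t+1}^T\Pi_{t+1}^X\big)+\Pi_L^Y\Gamma'\Pi_L^X.$$
Take fresh independent $G_{L+1},H_{L+1}$. Conditionally on $G_t,H_t$ for $t\le L$, the matrix
$$H_{L+1}\hat X_L^T+\big(\hat Y_LG_{L+1}^T+(I-\hat Y_L\hat Y_L^T)\Gamma'\big)(I-\hat X_L\hat X_L^T)$$
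is Ginibre, by orthogonal invariance. Substituting it for $\Gamma'$ turns $\Gamma_L$ into $\Gamma_{L+1}$. Since $\Gamma_0=\Gamma'$, every $\Gamma_L$ is Ginibre.

By (2), the matrices $\hat X_t-X_t$, $\hat Y_t-Y_t$, $(I-\Pi_t^Y)H_{t+1}$ and $(I-\Pi_{t+1}^X)G_{t+1}$ are all $o(1)$. This gives (10). ∎

*Proof of Theorem 3(i).* Let $M(z)=A_{11}+A_{12}R(z)A_{21}$. As $A_{22}$ is Schur stable w.h.p., the bounded real lemma reduces the claim to $\|M(z)\|<1$ for $|z|=1$. By (8), $\|M(z)\|\le\bar\gamma:=3+9\Lambda$.

If $\gamma$ is a singular value of $M(z)$, then
$$\mathcal H(z,\gamma)=\begin{bmatrix}-\gamma\Pi_1&A-z\Pi_2\\A^T-\bar z\Pi_2&-\gamma\Pi_1\end{bmatrix}$$
is singular. Indeed, if $M(z)x_1=\gamma y_1$ and $M(z)^*y_1=\gamma x_1$, then the choices $x_2=R(z)A_{21}x_1$ and $y_2=R(z)^*A_{12}^Ty_1$ give a null vector $(y,x)$. By Theorem 1(a), it suffices to bound the self-adjoint operator $\mathcal H_{\rm free}$ away from zero, uniformly for $|z|=1$ and $\gamma\in[1,\bar\gamma]$.

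Let $(y,x)$ be a unit vector with $\|\mathcal H_{\rm free}(y,x)\|=\delta\le1$, and write $x_i=\Pi_ix$, $y_i=\Pi_iy$. The inequalities below hold up to uniform additive errors $O(\delta)+o(1)$. The first block row reads
$$\gamma y_1+zx_2-\rho\ell x=\rho r^*x+O(\delta).$$
Put $a=\|r^*x_2\|/\sqrt{1-\alpha}$ and $b=\|\ell^*x_2\|/\sqrt{1-\alpha}$, so that $a^2+b^2\le\|x_2\|^2$ by (4). Taking squared norms and using (4) for $\Pi_1$, we obtain
$$\gamma^2\|y_1\|^2+\|x_2\|^2+\rho^2\|x\|^2\le2\rho\|x\|\big(\sqrt\alpha\,\gamma\|y_1\|+\sqrt{1-\alpha}\,b\big)+\rho^2\big(\sqrt\alpha\,\|x_1\|+\sqrt{1-\alpha}\,a\big)^2.$$

Set
$$t_*=\frac{2(1-\rho^2)}{3\rho^2},\qquad c_0=\rho^2(1+t_*)<1,\qquad c_1=\frac{c_0t_*}{t_*+\alpha},\qquad c_2=c_0-c_1.$$
By Young's inequality, the first term on the right is at most
$$c_1\gamma^2\|y_1\|^2+c_0b^2+\frac{t_*+\alpha^2}{t_*(1+t_*)}\|x\|^2.$$
Since $\rho^2(\alpha/c_2+(1-\alpha)/c_0)=1$, Cauchy–Schwarz bounds the second term by $c_2\|x_1\|^2+c_0a^2$. Using $t_*^2(1-c_0)=\alpha_{\rm LMI}^2$ and rearranging,
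$$(1-c_1)\big(\gamma^2\|y_1\|^2-\|x_1\|^2\big)+\frac{\alpha_{\rm LMI}^2-\alpha^2}{t_*(1+t_*)}\|x\|^2\le O(\delta)+o(1).$$

The second block row gives the same inequality with $x$ and $y$ exchanged. Add the two and use $\gamma\ge1$. Since $\alpha<\alpha_{\rm LMI}$, this bounds $\delta$ below by a positive constant. ∎

The remaining two proofs use the following properties.

**Property 1.** Let the law of $\Xi\in\mathbb R^{\nu\times\nu}$ be invariant under orthogonal conjugation. If $\operatorname{tr}\Xi\ge(\log\nu)^2\|\Xi\|_F>0$ w.h.p., then w.h.p. all diagonal entries of $\Xi$ are positive.

*Proof.* Conjugate $\Xi$ by an independent Haar orthogonal matrix. Given $\Xi$, the sign of each new diagonal entry is distributed as that of $g^T\Xi g$, with $g$ standard Gaussian. By Hanson–Wright, it is nonpositive with probability at most $2\exp(-c\log^2\nu)$. A union bound concludes. ∎

**Property 2.** Let $\rho,\alpha\in(0,1)$ and $\alpha>\alpha_{\rm LMI}(\rho)$. Put $\beta_1=\alpha$ and $\beta_2=1-\alpha$. There are $s,a,b>0$ and $\gamma>1$ such that, with $w=\beta_1s+\beta_2a$,
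$$\beta_1s^2+\beta_2(a^2+b^2)=1,\qquad\beta_1(\gamma s-\rho)^2+\beta_2\big(a^2+(b-\rho)^2\big)=\rho^2w^2.\tag{21}$$

*Proof.* Let $t>0$ solve $\rho^2(1+t)^2=1+\alpha^2(1+2t)/t^2$. The left side increases with $t$ and the right side decreases. For $\alpha=\alpha_{\rm LMI}$ the solution is $t_*$, so here $t>t_*$.

Take $b=1/(\rho(1+t))$, $a=\alpha b/t$ and $s=a+b$. The first equation in (21) becomes $a^2+b^2+2\alpha ab=1$, which holds by the choice of $t$. At $\gamma=1$, the left side minus the right side of the second equation is
$$1-2\rho(b+\alpha a)+\rho^2(1-\alpha^2)b^2=\frac{t^3-\alpha^2(2+3t)}{t(1+t)^2}=\frac{t\big(2-\rho^2(2+3t)\big)}{1+2t}<0.$$
This difference tends to infinity with $\gamma$, so it vanishes at some $\gamma>1$. ∎

*Proof of Theorem 3(ii).* We include the open-loop case as $m=0$. Take the scalars of Property 2, and apply Proposition 3 with $p=m+\lceil\sqrt n\rceil$ and
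$$\Phi_1=s\Pi_1+a\Pi_2,\quad\Phi_2=b\Pi_2,\quad\rho w\Phi_3=a\Pi_2,\quad\rho w\Phi_4=(\gamma s-\rho)\Pi_1+(b-\rho)\Pi_2.$$
The required normalizations are exactly (21), and $\tau(\Phi_1)\to w$. Let $G=L^{-1/2}\sum_{t<L}G_t$, $H=L^{-1/2}\sum_{t<L}H_t$ and $X=\Phi_1G+\Phi_2H$. Since $\Pi_L^XX=0$, equations (2) and (10) give, w.h.p.,
$$AX=\rho H+\rho w(\Phi_3G+\Phi_4H)+O(L^{-1/2}).\tag{22}$$

Denote row blocks by superscripts, and put $M=M(1)$. By (22), $(AX)^{(2)}=X^{(2)}+O(L^{-1/2})$. With (8), this implies
$$MX^{(1)}=(AX)^{(1)}+O(L^{-1/2}),\tag{23}$$
that is, $MG^{(1)}=\gamma H^{(1)}+O(L^{-1/2})$. Both $G^{(1)}$ and $H^{(1)}$ have Gram matrix $\alpha I+o(1)$. Fix $\gamma'\in(1,\gamma)$ and a large $L$. Then w.h.p. $M$ has at least $p$ singular values above $\gamma'$.

Let $\hat B=B^{(1)}+A_{12}R(1)B^{(2)}$. Let $\mathcal U$ be the intersection of $\ker\hat B^T$ with the left singular subspace of $M$ for the singular values above $\gamma'$. Then $\dim\mathcal U\ge\sqrt n$. With $\Pi_{\mathcal U}$ the projection onto $\mathcal U$, the matrix $\Xi=M^T\Pi_{\mathcal U}M-\Pi_{\mathcal U}$ satisfies
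$$\operatorname{tr}\Xi\ge(\gamma'^2-1)\dim\mathcal U,\qquad\|\Xi\|_F=O(\sqrt{\dim\mathcal U}).$$
Its law is invariant under orthogonal conjugation, because the law of $(A,B)$ is unchanged by orthogonal changes of the first $\nu$ coordinates. By Property 1, the diagonal of $\Xi$ is positive w.h.p.

Suppose that (17) holds for $A+BK$, and let $S=P^{-1}=\operatorname{diag}(S_1,S_2)$. Then $(A+BK)S(A+BK)^T\prec S$. For nonzero $q\in\mathcal U$, the vector $y=(q,R(1)^TA_{12}^Tq)$ satisfies $B^Ty=0$ and $A^Ty=(M^Tq,y_2)$. It follows that $\|M^Tq\|_{S_1}^2<\|q\|_{S_1}^2$.

Summing over an orthonormal basis of $\mathcal U$ gives $\operatorname{tr}(S_1\Xi)<0$. This is impossible, since $S_1$ is diagonal and positive. ∎

*Proof of Proposition 4.* Apply Property 2 to the pair $\big(\rho\sqrt{1-\alpha/2},\ \alpha/(2-\alpha)\big)$, and divide the resulting $s,a,b$ by $\sqrt{1-\alpha/2}$. This gives (21) for the original $\rho$, now with $\beta_1=\alpha/2$ and $\beta_2=1-\alpha$. Repeat the preceding construction with $p=\lceil\sqrt n\rceil$ and
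$$\Phi_1=\tfrac s2\Pi_1+a\Pi_2,\qquad\Phi_2=\tfrac s2\Pi_1+b\Pi_2,$$
$$\rho w\Phi_3=\tfrac{\gamma s-\rho}2\Pi_1+a\Pi_2,\qquad\rho w\Phi_4=\tfrac{\gamma s-\rho}2\Pi_1+(b-\rho)\Pi_2.$$
Equations (22) and (23) still hold. With (2), they give
$$(X^{(1)})^TX^{(1)}=\tfrac{\alpha s^2}2I+o(1),\qquad(X^{(1)})^TMX^{(1)}=\gamma\tfrac{\alpha s^2}2I+O(L^{-1/2}).$$

For $\gamma'\in(1,\gamma)$ and large $L$, the matrix $(M+M^T)/2$ therefore has at least $p$ eigenvalues above $\gamma'$ w.h.p. Let $\mathcal U$ be the spectral subspace of all such eigenvalues. As before, Property 1 applies to $\Xi=(M-I)\Pi_{\mathcal U}$. Hence $\operatorname{tr}(Q\Xi)\ge0$ for every diagonal $Q\succeq0$.

On the other hand, for $q\ne0$, evaluate (18) at the state $x=(q,R(1)A_{21}q)$ and the neuron output $q$. The terms in $P$ cancel, leaving $q^TQ(M-I)q<0$. Summing over an orthonormal basis of $\mathcal U$ gives $\operatorname{tr}(Q\Xi)<0$, a contradiction. ∎
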